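# Any Interaction Suffices: Universal Approximation of Measure-to-Measure Operators by Static Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A pushforward model moves each sample of a distribution by a rule that may consult the distribution itself. On suitable families of non-atomic measures, such models approximate every continuous measure-to-measure operator, provided that their dependence on the measure can be designed for the target. We ask how much of this freedom is needed, and show that almost none is. Fix an arbitrary locally Lipschitz mean-field interaction on $\mathbb R^d$, $d\ge2$, and let the only adjustable quantity be a smooth, time-independent external potential. The resulting solution operators are universal if and only if the interaction depends on the measure at all. The approximation is uniform over compact families of densities on a bounded set, and over many singular families. One potential can even prescribe the whole evolution of every input, from any positive time onward. Consequently, Wasserstein gradient flows with any fixed nonconstant even pair potential shadow arbitrary continuous population dynamics. Likewise, one frozen attention layer and one shared multilayer perceptron, applied in a loop, are universal in the original token dimension. For bounded interactions, the theorem fails in dimension one and under any fixed level of diffusion.

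## 1 Introduction

Bayesian updating, population dynamics and the action of a transformer on its tokens are all described by operators that send a probability measure $\mu$ to another one, $F(\mu)$. Furuya, Nelsen and Cole (2026) approximate such operators by *pushforward models* $\mu\mapsto G(\mu,\cdot)_\#\mu$. They show that atoms obstruct approximation, and that these models are universal on compact families satisfying a uniform level set condition.

In their theorem, $G$ depends on $\mu$ in a way that is tailored to $F$. Some dependence is necessary, since $\mu\mapsto g_\#\mu$ is affine for a fixed map $g$. In a particle system, however, this dependence is dictated by a force law, and in a pretrained transformer by the attention weights. Often only the environment of the individual particles can be changed. This suggests the following question.

> **If the dependence on the measure is prescribed in advance, and only a static external potential may be chosen, which measure-to-measure operators can still be approximated?**

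Concretely, we fix an interaction $b$ and consider the pushforward models generated by

$$\partial_t\mu_t+\operatorname{div}\bigl(\mu_t\,[\,b(\mu_t,\cdot)-\nabla V\,]\bigr)=0. \tag{1.1}$$

This class looks small. Its only parameter is a scalar function $V$ that sees neither the time nor the measure. The interaction may see very little, such as the mean alone. For pair forces, (1.1) is moreover a gradient flow.

We first identify three obstructions: an interaction that ignores the measure, dimension one, and diffusion. We then prove that for $d\ge2$, *every* interaction that depends on the measure gives a universal class. Non-atomicity enters twice. It allows mass to be divided among destinations, as in the work cited above. It also allows the input to be rearranged so that even a very weak interaction identifies it.

**Related work.** Our starting point is Furuya, Nelsen and Cole (2026). Their transformer theorem builds on Furuya, de Hoop and Peyré (2024) and was extended to sampled inputs by Cole et al. (2026). In these results, the attention weights are chosen for the target and change from layer to layer. Lavenant and Savaré (2026) study exact pushforward representations.

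On the control side, Geshkovski et al. (2024) match finitely many pairs of measures using time-dependent attention and perceptron weights. They also observe that a linear continuity equation cannot do so. Agrachev and Letrouit (2025) and Marcotte and Bruna (2026) interpolate finitely many token configurations using a few fixed generic vector fields or attention blocks. Goncharova et al. (2026) control finitely many observables locally. De Nitti and Fernández-Real (2024) transport one measure to another by an autonomous field.

The closest criterion for general attention mechanisms is the token distinguishability condition of Cheng et al. (2025). It gives $L^p$ approximation for a fixed number of tokens, with layer-dependent weights. Xu and Sato (2024) treat looped transformers with designed attention, a fixed number of tokens and an enlarged token dimension. Our theorem is uniform over infinite-dimensional families of measures, and uses neither time-dependent parameters, nor a designed or generic interaction, nor extra dimensions. Its form resembles the theorem of Leshno et al. (1993) that every nonpolynomial activation is universal.

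Several ideas in the proof have precedents. Concentrating small cells of mass and steering them separately is used by Duprez et al. (2019). Steep potentials that force motion along a prescribed set appear in Tao (2017). Computing with a single scalar register is in the spirit of Hanin and Sellke (2017).

**Contributions.**

- **(C1) Obstructions.** Interactions that ignore the measure are not universal. Bounded interactions are not universal in dimension one or in the presence of diffusion (Proposition 2.5).
- **(C2) Universality of every nontrivial interaction.** For $d\ge2$, a static potential makes (1.1) follow any continuous family of curves of measures, uniformly in the input and in time $t\ge\tau>0$ (Theorem 3.3).
- **(C3) Consequences.** We obtain universality of Wasserstein gradient flows with a fixed pair potential (Corollary 4.1), and of looped transformers with frozen attention (Corollary 4.2).

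**Notation.** We write $B_R$ for the closed ball of radius $R$ about the origin. We fix $p\in[1,\infty)$ and a closed ball $\Omega\subset\mathbb R^d$, whose points we call *tokens*. The symbols $\mathcal P$, $\mathcal P_c$ and $\mathcal P_p$ denote the Borel probability measures, those with compact support, and those with finite $p$-th moment. The space $\mathcal P_p(\mathbb R^d)$ carries the Wasserstein metric $\mathsf W_p$, which induces the weak topology on $\mathcal P(\Omega)$. A *box* is a closed rectangular box with nonempty interior, in any orientation. The interval $[\tau,\infty]$ has its usual compact topology.

## 2 The static approximation problem

This section defines the models, gives three examples, and records the obstructions.

### 2.1 Pushforward models with a prescribed interaction

An *interaction* is a map $b:\mathcal P_c(\mathbb R^d)\times\mathbb R^d\to\mathbb R^d$ that is Lipschitz on $\mathcal P(B_R)\times B_R$ for each $R$, with $\mathsf W_1$ on the first factor. It is *trivial* if it does not depend on its first argument.

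For $V\in C_c^\infty(\mathbb R^d)$ and $\mu\in\mathcal P(\Omega)$, we solve (1.1) by characteristics:

$$\partial_tX_t(\mu,x)=b\bigl(\mu_t,X_t(\mu,x)\bigr)-\nabla V\bigl(X_t(\mu,x)\bigr),\qquad X_0(\mu,x)=x,\qquad \mu_t=X_t(\mu,\cdot)_\#\mu .$$

This is a locally Lipschitz differential equation in $C(\Omega,\mathbb R^d)$, so it has a unique maximal solution. We call $V$ *confining* if all these characteristics stay in one ball. They then exist for all $t\ge0$, and $S_t^V(\mu):=\mu_t$ is a pushforward model.

**Definition 2.1.** The interaction $b$ is *universal* on a compact set $K\subset\mathcal P(\Omega)$ if, for every $\tau>0$, every continuous $F:[\tau,\infty]\times K\to\mathcal P_p(\mathbb R^d)$ and every $\varepsilon>0$, there is a confining $V\in C_c^\infty(\mathbb R^d)$ with

$$\sup_{\tau\le t<\infty}\ \sup_{\mu\in K}\ \mathsf W_p\bigl(S_t^V(\mu),F_t(\mu)\bigr)<\varepsilon .$$

A single operator is the case in which $F$ does not depend on $t$. A target given on $[\tau,T]$ is covered by holding it constant after time $T$. The family $F_t$ need not be a semigroup or solve any equation.

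**Example 2.2 (Pair forces).** Let $W\in C^2(\mathbb R^d)$ be even, and put $b(\mu,x)=-\nabla W*\mu(x)$. If $b$ is trivial, testing on Dirac masses gives $\nabla W\equiv\nabla W(0)=0$. Thus $b$ is nontrivial whenever $W$ is nonconstant. The choice $W(x)=|x|^2/2$ gives attraction to the mean.

**Example 2.3 (Frozen attention).** Multi-head softmax attention with fixed matrices $A_h,P_h$ is the interaction

$$b(\mu,x)=\sum_{h}\frac{\int e^{\langle x,A_hy\rangle}P_hy\,\mu(dy)}{\int e^{\langle x,A_hy\rangle}\,\mu(dy)} .$$

Since $b(\delta_y,x)=\sum_hP_hy$, it is nontrivial whenever $\sum_hP_h\neq0$.

**Example 2.4 (An interaction that sees almost nothing).** Fix $\nu_0\in\mathcal P_c(\mathbb R^d)$, a unit vector $e$ and $r>0$. The interaction $b(\mu,x)=\max\{0,r-\mathsf W_1(\mu,\nu_0)\}\,e$ is nontrivial, although it may vanish near every input and every desired output.

### 2.2 Obstructions

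Let $\mu^0,\mu^1$ be distinct absolutely continuous probability measures on $\Omega$, let $\bar\mu$ be their average, and put $K_0=\{\mu^0,\mu^1,\bar\mu\}$. Define $F^0(\mu^0)=F^0(\mu^1)=\delta_0$ and $F^0(\bar\mu)=\delta_e$, where $|e|=1$.

**Proposition 2.5.**

1. *If $b$ is trivial, every $S_1^V$ has error at least $1/2$ for $F^0$ on $K_0$.*
2. *If $d=1$ and $b$ is bounded, then $b$ is not universal on any nonempty $K$.*
3. *Let $b$ be Lipschitz on $\mathcal P_1(\mathbb R^d)\times\mathbb R^d$ with $|b|\le M$. Replace the right side of (1.1) by $\frac{\varsigma^2}2\Delta\mu_t$, where $\varsigma>0$. For every $V\in C_c^\infty(\mathbb R^d)$, the time-one operator has error at least $\frac1{32}e^{-3M^2/\varsigma^2}$ for $F^0$ on $K_0$.*

The proof is in Appendix A.

## 3 Universal approximation by static potentials

### 3.1 Uniform box condition

A static potential has to divide the tokens into groups before it knows the input. The following condition makes this possible.

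**Assumption 3.1.** The set $K\subset\mathcal P(\Omega)$ is compact. For every $\eta>0$, there are finitely many disjoint boxes $Q_1,\dots,Q_n$ of diameter less than $\eta$ such that

$$\max_i\mu(Q_i)\le\eta\qquad\text{and}\qquad\mu(Q_1\cup\dots\cup Q_n)\ge1-\eta\qquad\text{for all }\mu\in K .$$

Every member of such a family is non-atomic, because an atom heavier than $\eta$ could lie neither inside nor outside the boxes. The condition is a rectangular relative of the small boundary property; see Elliott and Niu (2024).

**Example 3.2.** Let $K\subset\mathcal P(\Omega)$ be a compact family of non-atomic measures. Suppose that, for a dense set of $r\in\mathbb R$, the hyperplanes $\{x_k=r\}$, $1\le k\le d$, are null for every $\mu\in K$. Then Assumption 3.1 holds (Appendix B.1). In particular, it holds for:

- every compact family dominated by one non-atomic probability measure, since that measure charges only countably many coordinate hyperplanes;
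- every compact family with non-atomic coordinate marginals, such as the set of all copulas.

The first case includes all compact families of densities on $\Omega$, or on a fixed submanifold of positive dimension.

### 3.2 Main result

**Theorem 3.3.** *Let $d\ge2$ and let $b$ be an interaction. Then $b$ is universal on every family satisfying Assumption 3.1 if and only if $b$ is nontrivial.*

Together with Proposition 2.5, this classifies bounded interactions in all dimensions. They are universal on all such families exactly when they are nontrivial and $d\ge2$.

*Sketch of proof.* The complete argument is in Appendix B. We first approximate $F_t(\mu)$ by $\sum_j\alpha_j(\mu)\delta_{\gamma_j(t)}$, with finitely many fixed paths $\gamma_j$. We then choose a continuous label $\sigma(\mu,x)$ that equals $j$ on a set of mass about $\alpha_j(\mu)$. Each token must compute its label and follow the corresponding path.

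Choose a point $x_*$ and a direction $e$ such that $\nu\mapsto e\cdot b(\nu,x_*)$ is nonconstant. Lyapunov's convexity theorem shows that the *probes*

$$z_g(\mu)=e\cdot b(g_\#\mu,x_*),\qquad g\text{ continuous},$$

separate non-atomic measures. Hence $\sigma$ can be approximated by a program with one real register. The program alternately adds a multiple of a probe to the register and applies a scalar flow.

The potential executes this program. It drains each box $Q_i$ into a tube of width $O(\delta)$, which tokens traverse in time about $\delta$. Position along the tube is a clock, and transverse position divided by $\delta$ is the register. At this scale, a bounded interaction changes the register by order one but hardly affects the clock. The tubes are laid out so that, while one group passes $x_*$, the other groups form the measure $g_\#\mu$.

At the end of each tube, the register selects an exit. The $j$-th exit leads into a valley that keeps its tokens near $\gamma_j(t)$, except during short transfers. Different groups transfer at different times. $\square$

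**Remark 3.4 (Other dimensions and atomic inputs).** Padding tokens with zeros preserves Assumption 3.1. Operators into $\mathcal P_p(\mathbb R^{d'})$ can therefore be treated in dimension $\max\{d,d',2\}$.

Atomic inputs can be smoothed first, as in Corollary A.6 of Furuya, Nelsen and Cole (2026). Convolution with a compactly supported density $\varrho$ is continuous on $\mathcal P(\Omega)$. It is also injective, because the Fourier transforms involved are analytic and $\hat\varrho(0)=1$. After enlarging $\Omega$, the theorem thus approximates $F_t(\mu)$ by $S_t^V(\varrho*\mu)$ on an arbitrary compact $K$.

## 4 Applications to gradient flows and transformers

Throughout this section, $d\ge2$ and $K$ satisfies Assumption 3.1.

### 4.1 Wasserstein gradient flows

For the pair force of Example 2.2, equation (1.1) is the Wasserstein gradient flow of

$$\mathcal E_V(\mu)=\int V\,d\mu+\frac12\iint W(x-y)\,\mu(dx)\,\mu(dy).$$

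Theorem 3.3 applies directly.

**Corollary 4.1.** *Fix a nonconstant even $W\in C^2(\mathbb R^d)$. Let $0<\tau\le T<\infty$, let $F:[\tau,T]\times K\to\mathcal P_p(\mathbb R^d)$ be continuous, and let $\varepsilon>0$. There is $V\in C_c^\infty(\mathbb R^d)$ such that, for every $\mu\in K$, the gradient flow of $\mathcal E_V$ started at $\mu$ stays within $\mathsf W_p$-distance $\varepsilon$ of $F_t(\mu)$ throughout $[\tau,T]$.*

For example, particles that are attracted only to their mean can perform a Bayesian update for a compact family of priors. They can also imitate a rigid rotation for any prescribed number of turns.

Energies of this form are fitted to population snapshots, for instance by Heinonen et al. (2026). The corollary shows that, without a bound on the complexity of $V$, such observations at positive times and finite Wasserstein accuracy cannot refute the gradient flow model on $K$. Nor can they exclude any nonconstant $W$.

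### 4.2 Looped transformers with frozen attention

Given a multilayer perceptron $\phi:\mathbb R^d\to\mathbb R^d$ and $L\in\mathbb N$, consider the residual block

$$x\ \longmapsto\ x'=x+\tfrac1Lb(\nu,x)\ \longmapsto\ x'+\tfrac1L\phi(x'),$$

where $\nu$ is the current token distribution. Let $\mathsf T_{L,\phi}(\nu)$ be the distribution obtained from $\nu$ after $L$ applications of this same block.

**Corollary 4.2.** *Let $b$ be any nontrivial interaction, such as the attention of Example 2.3. For every $F\in C(K,\mathcal P_p(\mathbb R^d))$ and $\varepsilon>0$, there are a ReLU network $\phi$ with one hidden layer and numbers $L_0,r>0$ such that*

$$\mathsf W_p\bigl(\mathsf T_{L,\phi}(\nu),F(\mu)\bigr)<\varepsilon$$

*whenever $L\ge L_0$, $\mu\in K$, $\nu\in\mathcal P(\Omega)$ and $\mathsf W_1(\nu,\mu)<r$.*

The proof is in Appendix C. The measure $\nu$ may be empirical, so one network handles every sufficiently accurate token sample, whatever its length.

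## 5 Conclusion

The dependence of a pushforward model on its input measure need not be designed. In dimension at least two, any nontrivial interaction becomes universal in a suitable static potential.

The construction gives no useful complexity bound, since its potentials are steep and have very thin valleys. It would be interesting to determine the best error under a bound on $\|V\|_{C^2}$, or under small diffusion. We also do not know whether Theorem 3.3 extends to every family satisfying the uniform level set condition, where the division of tokens into groups may have to depend on the input.

## References

- A. Agrachev and C. Letrouit (2025). Generic controllability of equivariant systems and applications to particle systems and neural networks. *Ann. Inst. H. Poincaré C*.
- J. Cheng, T. Lin, Z. Shen and Q. Li (2025). A unified framework for establishing the universal approximation of transformer-type architectures. arXiv:2506.23551.
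- F. Cole, N. H. Nelsen and T. Furuya (2026). Stability of measure-to-measure transformers on sub-Gaussian data. arXiv:2610.07717.
- N. De Nitti and X. Fernández-Real (2024). Optimal transport of measures via autonomous vector fields. arXiv:2405.06503.
- M. Duprez, M. Morancey and F. Rossi (2019). Approximate and exact controllability of the continuity equation with a localized vector field. *SIAM J. Control Optim.* 57.
- A. Dvoretzky, A. Wald and J. Wolfowitz (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1.
- G. A. Elliott and Z. Niu (2024). On the small boundary property, $\mathcal Z$-absorption, and Bauer simplexes. arXiv:2406.09748.
- T. Furuya, M. V. de Hoop and G. Peyré (2024). Transformers are universal in-context learners. arXiv:2408.01367.
- T. Furuya, N. H. Nelsen and F. Cole (2026). Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483.
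- B. Geshkovski, P. Rigollet and D. Ruiz-Balet (2024). Measure-to-measure interpolation using Transformers. arXiv:2411.04551.
- E. Goncharova, N. Pogodaev and M. Staritsyn (2026). Local projected controllability of nonlocal continuity equations. arXiv:2610.22550.
- B. Hanin and M. Sellke (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
- M. Heinonen et al. (2026). Wasserstein residuals: learning gradient flows from population dynamics. arXiv:2607.04738.
- H. Lavenant and G. Savaré (2026). Continuous transformations of probability measures and their transport representations. arXiv:2604.16653.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
- S. Marcotte and J. Bruna (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
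- T. Tao (2017). On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14.
- K. Xu and I. Sato (2024). On expressive power of looped transformers: theoretical analysis and enhancement via timestep encoding. arXiv:2410.01405.

## Appendix A. Proofs of results in Section 2

*Proof of Proposition 2.5.* Since $\mathsf W_p\ge\mathsf W_1$, it suffices to treat $p=1$. Write $\varepsilon$ for the error.

(1) The operator $S_1^V$ is affine and $\mathsf W_1$-balls are convex. Thus $S_1^V(\bar\mu)$ is within $\varepsilon$ of both $\delta_0$ and $\delta_e$, so $2\varepsilon\ge1$.

(2) Let $|b|\le M$ and choose $h>0$ with $2hM<1$. Take $F_t(\mu)=\delta_{\gamma(t)}$, where $\gamma$ is continuous, $\gamma(\tau)=\gamma(\tau+2h)=0$ and $\gamma(\tau+h)=1$. If $\varepsilon<1/12$, Markov's inequality gives a characteristic $x(t)$ that is within $1/4$ of $\gamma$ at all three times. It contains a closed loop of length $\ell\ge1$ and duration at most $2h$. On this loop $\int V'(x)\dot x\,dt=0$, so

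$$\ell^2\le2h\int\dot x^2\,dt=2h\int b\,\dot x\,dt\le2hM\ell .$$

This contradicts $\ell\ge1$.

(3) Let $P_\mu$ be the time-one law started at $\mu$, and let $R_\mu$ be the corresponding law with $b$ removed. By Girsanov's theorem, each of the two path laws has a density with respect to the other whose second moment is at most $C=e^{M^2/\varsigma^2}$. Hence

$$P_\mu(A)^2\le CR_\mu(A)\qquad\text{and}\qquad R_\mu(A)^2\le CP_\mu(A).$$

We may assume $\varepsilon\le1/4$. For $A=\{|x|\ge1/2\}$, we then have $P_{\mu^i}(A)\le2\varepsilon$ and $P_{\bar\mu}(A)\ge1/2$. Since $R_\mu$ is affine in $\mu$, we obtain $1/16\le C^2R_{\bar\mu}(A)^2\le2C^3\varepsilon$. $\square$

## Appendix B. Proofs of results in Section 3

### B.1 Proof of Example 3.2

Fix $\eta>0$. All sufficiently small balls have mass at most $\eta$ for every $\mu\in K$. Otherwise, compactness and the Portmanteau theorem would give a member of $K$ with an atom.

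Cover $\Omega$ by a fine grid whose hyperplanes are null for every $\mu\in K$. Let $U_\theta$ be the union of its open cells, each shrunk about its center by the factor $\theta<1$. The sets $\{\mu\in K:\mu(U_\theta)>1-\eta\}$ are open, increase with $\theta$, and cover $K$. One of them is therefore all of $K$. The closures of the corresponding shrunken cells are the required boxes. $\square$

### B.2 Probes, programs and labels

Let $b$ be nontrivial and let $K$ satisfy Assumption 3.1. Fix $R_0$, a point $x_*\in B_{R_0}$ and a unit vector $e$ such that $f(\nu):=e\cdot b(\nu,x_*)$ is nonconstant on $\mathcal P(B_{R_0})$. For $g\in C(\Omega,B_{R_0})$, the probe $z_g(\mu):=f(g_\#\mu)$ is continuous in $\mu$.

**Lemma B.1 (Probes separate measures).** *If $\mu\ne\mu'$ are non-atomic members of $\mathcal P(\Omega)$, then $z_g(\mu)\neq z_g(\mu')$ for some $g$.*

*Proof.* Suppose not. Every Borel map $g:\Omega\to B_{R_0}$ is an $L^1(\mu+\mu')$-limit of continuous maps into $B_{R_0}$. Hence $f(g_\#\mu)=f(g_\#\mu')$ for all Borel $g$.

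Choose a Borel set $A$ with $a:=\mu(A)>a':=\mu'(A)$. Lyapunov's theorem states that a finite non-atomic measure with values in $\mathbb R^2$ has convex range. As in Dvoretzky et al. (1951), it follows that each of $A$ and $\Omega\setminus A$ can be divided into finitely many pieces that carry the same prescribed fractions of its $\mu$-mass and its $\mu'$-mass. Taking $g$ constant on these pieces gives

$$f\bigl(a\nu_1+(1-a)\nu_0\bigr)=f\bigl(a'\nu_1+(1-a')\nu_0\bigr)$$

for all finitely supported $\nu_0,\nu_1\in\mathcal P(B_{R_0})$. By continuity, this holds for all $\nu_0,\nu_1$.

Let $\pi_r=(1-r)\pi_0+r\pi_1$ be any segment in $\mathcal P(B_{R_0})$. For $0<r<1$ and small $|h|$, substitute $\nu_0=\pi_{r-a'h}$ and $\nu_1=\pi_{r+(1-a')h}$. We obtain $f(\pi_{r+(a-a')h})=f(\pi_r)$. Thus $r\mapsto f(\pi_r)$ is locally constant on $(0,1)$, and $f(\pi_0)=f(\pi_1)$ by continuity. This contradicts the choice of $f$. $\square$

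**Lemma B.2 (One register suffices).** *Let $\sigma\in C(K\times\Omega)$. There are $\psi\in C_c^\infty(\mathbb R)$ and triples $(g_q,a_q,w_q)\in C(\Omega,B_{R_0})\times\mathbb R\times C(\Omega)$, $1\le q\le N$, with the following property. If $\Psi_w$ denotes the time-$w$ flow of $\psi$, the recursion*

$$\xi_0=0,\qquad\xi_q=\Psi_{w_q(x)}\bigl(\xi_{q-1}+a_qz_{g_q}(\mu)\bigr) \tag{B.1}$$

*satisfies $|\xi_N(\mu,x)-\sigma(\mu,x)|<1/16$ on $K\times\Omega$.*

*Proof.* Consider finite sums $P=\sum_kc_k(x)e^{\ell_k(\mu)}$, where $c_k\in C(\Omega)$ and $\ell_k$ is a linear combination of probes. They form a unital algebra, which separates the points of $K\times\Omega$ by Lemma B.1. By the Stone–Weierstrass theorem, some positive $P$ satisfies $|\log P-\sigma|<1/16$.

First take $\psi(\xi)=e^{-\xi}$. Its flow is $\Psi_w(\xi)=\log(e^\xi+w)$ whenever $e^\xi+w>0$. Subtracting $\ell_k(\mu)$, applying $\Psi_{c_k(x)}$ and adding $\ell_k(\mu)$ back takes finitely many steps of the form (B.1). These steps add $c_ke^{\ell_k}$ to $e^\xi$.

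In this way, add to $e^\xi$ a constant $C>\sum_k\|c_ke^{\ell_k}\|_\infty$, then each term of $P$, and finally $-C-1$. All intermediate values are positive, and the last one is $P$. By compactness, the values of $\xi$ visited lie in a bounded interval. Cut off $\psi$ outside that interval. $\square$

The next lemma uses the following special case of Corollary 4.6 of Furuya, Nelsen and Cole (2026). If $K'\subset\mathcal P_p(\mathbb R^m)$ is compact, every continuous map $K'\to\mathcal P_p(\mathbb R^d)$ is a uniform $\mathsf W_p$-limit of maps $\nu\mapsto G(\nu,\cdot)_\#\mathrm{Unif}[0,1]$ with $G$ jointly continuous. The second part of the lemma is a discrete form of their quantile construction.

**Lemma B.3 (Paths and labels).** *Let $F$ and $\varepsilon$ be as in Definition 2.1. There are paths $\gamma_1,\dots,\gamma_J\in C([\tau,\infty],\mathbb R^d)$ and continuous probability weights $\alpha_j$ on $K$ such that*

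$$\mathsf W_p\Bigl(F_t(\mu),\sum_j\alpha_j(\mu)\delta_{\gamma_j(t)}\Bigr)\le\varepsilon/2\qquad\text{for all }t,\mu. \tag{B.2}$$

*Moreover, for every $\kappa>0$ there is $\sigma\in C(K\times\Omega)$ such that*

$$\mu\bigl(\{x:\sigma(\mu,x)=j\}\bigr)\ge\alpha_j(\mu)-4\kappa\qquad\text{for all }j,\mu. \tag{B.3}$$

*Proof.* Embed $[\tau,\infty]\times K$ in $\mathcal P_p(\mathbb R^{d+1})$ by $(t,\mu)\mapsto\delta_{1/t}\otimes\mu$. The cited result gives a continuous $G(t,\mu,u)$ with error at most $\varepsilon/4$.

The map $(\mu,u)\mapsto G(\cdot,\mu,u)$ is continuous from $K\times[0,1]$ into $C([\tau,\infty],\mathbb R^d)$. Cover its image by finitely many open balls of radius $\varepsilon/4$, with centers $\gamma_j$. Let $(\chi_j)$ be a partition of unity subordinate to their preimages, and put $\alpha_j(\mu)=\int_0^1\chi_j(\mu,u)\,du$. Coupling $G(t,\mu,u)$ with $\gamma_j(t)$, with weight $\chi_j(\mu,u)\,du$, proves (B.2).

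Next take boxes $Q_l$ from Assumption 3.1 with $\eta=\kappa$, and a continuous partition of unity $(\phi_l)$ with $\phi_l=1$ on $Q_l$. The continuous weights $m_l(\mu)=\int\phi_l\,d\mu$ satisfy

$$\mu(Q_l)\le m_l\le2\kappa,\qquad\sum_l\bigl(m_l-\mu(Q_l)\bigr)\le\kappa .$$

Put $u_l=m_1+\dots+m_l$, $s_j=\alpha_1+\dots+\alpha_j$ and $\Theta(r)=\min\{1,\max\{0,r\}\}$. Define

$$\sigma(\mu,x)=1+\sum_l\phi_l(x)\sum_{j<J}\Theta\Bigl(\frac{u_l(\mu)-s_j(\mu)}\kappa\Bigr).$$

Then $\sigma(\mu,\cdot)=j$ on $Q_l$ whenever $s_{j-1}+\kappa\le u_l\le s_j$. The intervals $(u_{l-1},u_l]$ belonging to these indices cover $[s_{j-1}+\kappa,s_j-2\kappa]$. Their lengths $m_l$ therefore sum to at least $\alpha_j-3\kappa$, which gives (B.3). $\square$

### B.3 Building blocks for the potential

Fix $M>0$. A *trajectory* of a potential $V$ is a solution of

$$\dot x=-\nabla V(x)+\beta(t),\qquad\beta\text{ continuous},\quad|\beta|\le M .$$

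The estimates below are uniform in $\beta$. They will therefore apply to a token regardless of what the other tokens do.

**Lemma B.4 (Funnel).** *Use Cartesian coordinates $(s,y)$ on $[0,\ell]\times D$, where $D\subset\mathbb R^{d-1}$ is a box centered at $0$. Let $0<\theta<1$, $v_0,v_1\ge M+1$, $h_1\ge0$ and $\epsilon>0$. There is a smooth $V$ with the following properties.*

1. *Up to additive constants, $V=-v_0s$ near $s=0$ and $V=-v_1s+\frac12h_1|y|^2$ near $s=\ell$.*
2. *Every trajectory starting in $[0,\theta\ell]\times\theta D$ stays in $[0,\ell]\times D$ until it reaches $s=\ell$. It does so within time $\epsilon$, at a point with $|y|\le\epsilon$.*

*Proof.* Choose $0<\epsilon'\le\epsilon$ with $M\epsilon'<\min\{\epsilon/2,\operatorname{dist}(\theta D,\partial D)\}$. Choose a smooth function $a\ge M+1$ that equals $v_0$ near $0$ and $v_1$ near $\ell$, with $\int_0^\ell(a-M)^{-1}ds\le\epsilon'$.

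Let $h$ be a smooth function that vanishes near $0$ and increases to a value $\bar h>h_1$. It keeps this value on a neighborhood of $[\theta\ell,(1+\theta)\ell/2]$, then decreases, and equals $h_1$ near $\ell$. In particular, $|h'|$ is smooth. With $r=\max_D|y|$, set

$$V=-\int_0^s\Bigl(a+\tfrac12r^2|h'|\Bigr)+\tfrac12h(s)|y|^2 .$$

While $y\in D$, we have $\dot s\ge a-M$, so the passage lasts at most $\epsilon'$. Since $\dot y=-hy+\beta_\perp$, the point $y(t)$ is within $M\epsilon'$ of $e^{-\int h\,dt}y(0)\in\theta D$. It therefore never reaches $\partial D$.

The trajectory spends time at least $t_*=(1-\theta)\ell/(2\max a+2M)$ in the region where $h=\bar h$. At the exit, $|y|\le re^{-\bar ht_*}+\epsilon/2$. Since $t_*$ is independent of $\bar h$, a large $\bar h$ completes the proof. $\square$

A *track* is a smooth embedded arc $c:[0,\ell]\to\mathbb R^d$, with $c'\ne0$, that is affine near both ends. We equip it with a smooth orthonormal normal frame $E_1,\dots,E_{d-1}$ that is constant near the ends. Near the track we use the coordinates

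$$x=c(s)+\sum_ky_kE_k(s).$$

The *tube of radius $r$* is $\{0\le s\le\ell,\ |y|\le r\}$. Differentiating $(x-c(s))\cdot c'(s)=0$ and $y_k=(x-c(s))\cdot E_k(s)$ gives

$$\nabla s=\frac{c'}{|c'|^2-(x-c)\cdot c''},\qquad\nabla y_k=E_k+(Hy)_k\nabla s,\qquad H_{kl}(s):=E_k'\cdot E_l. \tag{B.4}$$

The matrix $H$ is antisymmetric, and $\nabla s$ is orthogonal to each $E_k$.

**Lemma B.5 (Computing tube).** *Let $c$ be a track on $[0,1]$. Let $\lambda>0$ be smooth on $[0,1]$ and constant near each end. Let $w\in C_c^\infty((0,1))$ and $\psi\in C_c^\infty(\mathbb R)$. For every sufficiently large $L$, and then every sufficiently small $\delta$, there is a smooth $V$ near the tube of radius $L\delta$ with the following properties.*

1. *Near both end faces, $-\nabla V=c'/\delta$.*
2. *Every trajectory with $s=0$ and $|y|\le\delta$ at time $t_0$ traverses the tube with $\dot s>0$. As functions of $s$, the time $t$ and the register $\xi:=\lambda(s)y_1/\delta$ satisfy*

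$$t(s)=t_0+\delta s+O(\delta^2),\qquad\frac{d\xi}{ds}=w(s)\psi(\xi)+\lambda(s)\,E_1(s)\cdot\beta(t(s))+O(\delta). \tag{B.5}$$

*The implied constants do not depend on $\delta$ or on the trajectory.*

*Proof.* Write $\zeta=y/\delta$ and define

$$U(s,\zeta)=\int_0^{\zeta_1}\frac{w(s)\psi(\lambda(s)r)-\lambda'(s)r}{\lambda(s)}\,dr-\zeta_1(H(s)\zeta)_1,$$

$$V=-\frac1\delta\int_0^s|c'|^2-\delta\,U(s,y/\delta).$$

The function $U$ vanishes near the ends, which gives (1). While $|\zeta|\le L$, formula (B.4) yields

$$-\nabla V=\bigl(\delta^{-1}|c'|^2+O(\delta)\bigr)\nabla s+\sum_k\partial_{\zeta_k}U\,E_k,\qquad|\nabla s|^2=|c'|^{-2}+O(\delta).$$

Consequently,

$$\dot s=\delta^{-1}\bigl(1+O(\delta)\bigr),\qquad\dot y_k=\partial_{\zeta_k}U+E_k\cdot\beta+\delta(H\zeta)_k\,\dot s .$$

Dividing the second identity by $\delta\dot s$ gives

$$\frac{d\zeta_k}{ds}=\partial_{\zeta_k}U+(H\zeta)_k+E_k\cdot\beta+O(\delta). \tag{B.6}$$

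We have $|\nabla_\zeta U+H\zeta|\le C(1+|\zeta|)$, with $C$ independent of $L$ and $\delta$. Once the error vector in (B.6) has norm at most $1$, Grönwall's inequality bounds $|\zeta|$ by a constant $L_*$ independent of $L$ and $\delta$. For $L>L_*$ and small $\delta$, the trajectory therefore stays in the tube until $s=1$.

Since $H_{11}=0$, we have $\partial_{\zeta_1}[\zeta_1(H\zeta)_1]=(H\zeta)_1$. The first component of (B.6) is thus

$$\frac{d\zeta_1}{ds}=\frac{w\,\psi(\lambda\zeta_1)-\lambda'\zeta_1}\lambda+E_1\cdot\beta+O(\delta).$$

This gives the asserted equation for $\xi=\lambda\zeta_1$. The estimate for $t(s)$ follows from the formula for $\dot s$. $\square$

**Lemma B.6 (Valley).** *Let $c$ be a unit-speed track on $[0,\ell]$, let $0<\ell'<\ell$, and let $v\ge2M+2$. For every sufficiently small $r>0$, there is a smooth $V$ near the tube of radius $r$ with the following properties.*

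1. *Near $s=0$, $V=-vs+\frac{M+1}{2r}|y|^2$.*
2. *A trajectory starting with $s=0$ and $|y|<r$ stays in the tube forever. It satisfies $|\dot s-v|\le2M+1$ until $s=\ell'$, and $s\ge\ell'$ afterwards.*

*Proof.* Choose a smooth $a$ with $|a|\le v$ that equals $v$ on $[0,\ell']$ and $-v$ near $\ell$. Put

$$V=-\int_0^sa+\frac{M+1}{2r}|y|^2 .$$

By (B.4), $\nabla(|y|^2/2)=x-c(s)$, which is orthogonal to $\nabla s$. At $|y|=r$ we therefore have $\frac d{dt}|y|\le-1$.

Take $r$ so small that $\bigl||\nabla s|^2-1\bigr|\le1/v$ on the tube. Then $\dot s=a|\nabla s|^2+\beta\cdot\nabla s$ differs from $a$ by at most $2M+1$. In particular, $\dot s\ge1$ on $[0,\ell']$ and $\dot s\le-1$ near $\ell$. $\square$

The last lemma lets us lay out tracks without crossings, even in the plane. Call a set a *forest* if it is a finite disjoint union of compact sets, each with the Čech cohomology of a point. By the Mayer–Vietoris sequence, boxes, arcs and tubes glued in the pattern of a graph without cycles, along points or convex pieces of faces, form a forest.

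**Lemma B.7 (Routing).** *Let $Y$ be a forest in an open ball $\mathcal O\subset\mathbb R^d$, $d\ge2$. Let $[u,u']$ and $[v,v']$ be disjoint segments in $\mathcal O$ that meet $Y$ only at $u$ and $v$, respectively. Suppose that $u$ and $v$ lie in different components of $Y$. Then there is a track in $\mathcal O$ from $u$ to $v$ that follows these segments near its ends and meets $Y$ only at $u$ and $v$. Its union with $Y$ is a forest.*

*Proof.* Add to $Y$ the halves of the two segments adjacent to it, obtaining a forest $Y'$. Alexander duality in the sphere $\mathcal O\cup\{\infty\}$ gives

$$\widetilde H_0(\mathcal O\setminus Y')\cong\check H^{d-1}(Y'\cup\{\infty\})=0 .$$

Thus $u'$ and $v'$ can be joined by a polygonal path in the open set $\mathcal O\setminus Y'$. Attach the two segments, erase loops, and round the corners. The last assertion follows from Mayer–Vietoris. $\square$

### B.4 Proof of Theorem 3.3

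Necessity follows from Proposition 2.5(1), since $K_0$ satisfies Assumption 3.1. For sufficiency, let $b$ be nontrivial, and fix $K,\tau,F$ and $\varepsilon$. We construct $V$ in six steps.

**Step 1 (Fix the program and the tolerances).** Take $\gamma_j$ and $\alpha_j$ from Lemma B.3, and extend each $\gamma_j$ constantly to $[0,\tau]$. Choose $R$ so that $B_{R-2}$ contains $\Omega$, $B_{R_0}$ and all these paths. Let $M$ bound both $|b|$ and its Lipschitz constant on $\mathcal P(B_R)\times B_R$.

We prescribe $V=(M+1)|x|$ on the shell $R-\frac12\le|x|\le R$. There the radial velocity is at most $-1$ as long as all tokens are in $B_R$. Hence no token leaves $B_R$, whatever $V$ is elsewhere. Thus $V$ is confining, and every characteristic is a trajectory in the sense of Appendix B.3, with $\beta(t)=b(\mu_t,X_t(\mu,x))$. All other pieces will lie in the open ball $\mathcal O$ of radius $R-1$.

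Choose $\kappa\in(0,1)$ with

$$(3\kappa)^p+6J\kappa(2R)^p<(\varepsilon/2)^p. \tag{B.7}$$

Take $\sigma$ satisfying (B.3), and a program (B.1) for $\sigma$. Let $\omega$ be a common modulus of continuity of the maps $g_q$, and set

$$\Lambda=\exp\Bigl(\|\psi'\|_\infty\sum_q\|w_q\|_\infty\Bigr),\qquad\rho(\eta)=M\bigl(4\eta+\omega(\eta)+4R\eta\bigr).$$

Fix $\eta\in(0,\kappa)$ so small that

$$\Lambda\Bigl(M\eta+\rho(\eta)\sum_q|a_q|\Bigr)<\frac1{16},\qquad\sup_{\mu\in K}\ \sup_{|x-x'|\le\eta}|\sigma(\mu,x)-\sigma(\mu,x')|\le\frac18. \tag{B.8}$$

Take boxes $Q_1,\dots,Q_n$ from Assumption 3.1 for this $\eta$, discarding those that miss $\Omega$. Pick $x_i\in Q_i\cap\Omega$. Enlarge the $Q_i$ slightly about their centers to disjoint boxes $Z_i$ of diameter less than $\eta$, and designate one face of each $Z_i$ as its exit.

**Step 2 (Place stations and lay out the computing tracks).** Choose disjoint nondegenerate closed intervals $I_{q,l}\subset(0,1)$, for $1\le q\le N$ and $1\le l\le n+1$, arranged in lexicographic order. During $I_{q,i}$, group $i$ will read the $q$-th probe. During $I_{q,n+1}$, every group will apply the $q$-th scalar flow.

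For each $i$, choose times

$$0=t_{i,0}<t_{i,1}<\dots<t_{i,m_*}<t_{i,m_*+1}=\infty$$

such that $|\gamma_j(t)-\gamma_j(t_{i,m})|<\eta$ on $[t_{i,m},t_{i,m+1}]$ for all $j$ and $m$. After a small perturbation, the times $t_{i,m}$ with $1\le m\le m_*$ are distinct for distinct pairs $(i,m)$. Fix $\Delta\in(0,\tau)$ so that the corresponding *transfer windows* $[t_{i,m}-\Delta,t_{i,m}+\Delta]$ are disjoint.

A *station at $z$* is a short oriented segment in the open $\eta$-ball about $z$ that avoids all $Z_i$. That ball is connected and has diameter $2\eta$, so the disjoint boxes $Z_i$ cannot cover it. We can therefore choose the following stations, all pairwise disjoint:

- for each $i,q$ and each $l\le n$ with $l\ne i$, a station $\Sigma_{i,q,l}$ at $g_q(x_i)$;
- for each $i,q$, a station $\Sigma_{i,q,i}$ at $x_*$, perpendicular to $e$;
- for each $i,j$ and $0\le m\le m_*$, a station $\Sigma'_{i,j,m}$ at $\gamma_j(t_{i,m})$.

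Use the convention $\operatorname{sgn}0=1$. If $d=2$, orient $\Sigma_{i,q,i}$ so that its left normal is $\operatorname{sgn}(a_q)e$.

Apply Lemma B.7 repeatedly to the forest formed by all boxes $Z_i$ and all stations. We obtain disjoint tracks $c_i$. The track $c_i$ leaves the center of the exit face of $Z_i$ perpendicularly, runs through the stations $\Sigma_{i,q,l}$ in lexicographic order of $(q,l)$, and meets nothing else. Parametrize it on $[0,1]$ so that $c_i(I_{q,l})\subset\Sigma_{i,q,l}$ for $l\le n$. Choose its frame so that

$$E_1=\operatorname{sgn}(a_q)\,e\qquad\text{on }I_{q,i}. \tag{B.9}$$

For $d=2$, the left normal does this. For $d\ge3$, the sphere of unit normals is connected, so we can interpolate between the prescribed values and then complete the frame.

**Step 3 (Define the potential on the computing tracks).** Let $\vartheta_{q,l}$ be a smooth probability density supported in $I_{q,l}$. Apply Lemma B.5 to $c_i$, with the function $\psi$ of the program and with

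$$\lambda^i=\eta+\sum_q|a_q|\,\vartheta_{q,i},\qquad w^i=\sum_qw_q(x_i)\,\vartheta_{q,n+1}.$$

Use a common constant $L>(J+1)/\eta$ and a small $\delta$, to be fixed in Step 5.

On $Z_i$, use Lemma B.4 with $\theta$ so close to $1$ that the starting region contains $Q_i$. Take $v_0=M+1$, $v_1=|c_i'(0)|/\delta$, $h_1=0$ and $\epsilon=\delta^2$. The gradients of the funnel and the tube agree near their common face.

Every token of $Q_i$ enters its tube by time $\delta^2$, with $\xi=O(\delta)$. By (B.5), it reaches the section $s$ at time

$$t(s)=\delta s+O(\delta^2). \tag{B.10}$$

These estimates, and those of the next step, hold uniformly for every $V$ that contains the pieces prescribed so far.

**Step 4 (The register computes the label).** Fix $\mu\in K$ and $x\in Q_i\cap\Omega$. Suppose that this token is at a section $s\in I_{q,i}$ at time $t$. For small $\delta$, it is within $2\eta$ of $x_*$.

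By (B.10), every token $x'\in Q_{i'}$ with $i'\ne i$ is at that time within $O(\delta)$ of $c_{i'}(s)$. It is therefore within $2\eta+\omega(\eta)$ of $g_q(x')$. The remaining tokens have mass at most $2\eta$ and lie in $B_R$. Hence

$$\mathsf W_1\bigl(\mu_t,(g_q)_\#\mu\bigr)\le2\eta+\omega(\eta)+4R\eta .$$

The force $\beta$ on the token $x$ consequently satisfies

$$|e\cdot\beta(t(s))-z_{g_q}(\mu)|\le\rho(\eta)\qquad\text{for }s\in I_{q,i}.$$

By (B.5) and (B.9), its register obeys

$$\frac{d\xi}{ds}=w^i\psi(\xi)+\sum_qa_q\vartheta_{q,i}\,e\cdot\beta+\eta\,E_1\cdot\beta+O(\delta).$$

Compare this with the equation

$$\frac{d\bar\xi}{ds}=w^i\psi(\bar\xi)+\sum_qa_q\vartheta_{q,i}\,z_{g_q}(\mu),\qquad\bar\xi(0)=0 .$$

Because of the ordering of the intervals, the latter executes (B.1) exactly, so $\bar\xi(1)=\xi_N(\mu,x_i)$. Grönwall's inequality gives

$$|\xi(1)-\xi_N(\mu,x_i)|\le\Lambda\Bigl(M\eta+\rho(\eta)\sum_q|a_q|+O(\delta)\Bigr).$$

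By Lemma B.2 and (B.8), for all sufficiently small $\delta$,

$$|\xi(1)-\sigma(\mu,x)|<\tfrac14\qquad\text{for all }\mu\in K\text{ and }x\in\Omega\cap\bigcup_iQ_i. \tag{B.11}$$

**Step 5 (Send each label along its path).** On the terminal plane of tube $i$, we have $\xi=\eta y_1/\delta$. For $1\le j\le J$, attach beyond this plane a box $Z_{ij}$ of length $\delta$ with cross-section

$$\bigl\{|\xi-j|\le\tfrac13,\quad|y_k|\le2L\delta\ \text{ for }k\ge2\bigr\}.$$

These boxes are disjoint, meet the terminal face of the tube, and lie within $O(\delta)$ of $c_i(1)$. By (B.11), a token of $Q_i$ with label $j$ enters $Z_{ij}$ within the concentric $\frac34$-scaled copy of its cross-section.

Now fix $\delta<\Delta/6$ so small that all preceding estimates hold, the end speeds $|c_i'|/\delta$ exceed $M+1$, and tokens leave the tubes by time $2\delta$. We also require that the tubes and boxes lie in $\mathcal O$, avoid the stations $\Sigma'$, and meet only along their intended faces. Together with the stations $\Sigma'$, they form a forest.

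Lemma B.7 gives disjoint tracks $c_{ij}$. The track $c_{ij}$ leaves the center of the far face of $Z_{ij}$ perpendicularly, runs through $\Sigma'_{i,j,0},\dots,\Sigma'_{i,j,m_*}$, and ends with the last of these stations.

Let $v$ be large. For $m<m_*$, replace the middle third of $\Sigma'_{i,j,m}$ by the graph of a smooth, compactly supported oscillating function, with length

$$v\,(t_{i,m+1}-t_{i,m}).$$

Use an amplitude so small that the graph stays in the same $\eta$-ball and meets nothing else. Varying the frequency produces every sufficiently large length, so this is possible. Parametrize $c_{ij}$ by arc length. With errors bounded independently of $v$, the $m$-th graph occupies the interval

$$[\,vt_{i,m}+O(1),\ vt_{i,m+1}+O(1)\,],$$

and the last station begins at $\ell'=vt_{i,m_*}+O(1)$.

Apply Lemma B.6 to $c_{ij}$ with these values of $v$ and $\ell'$. Take the radius $r<\eta$, depending on $v$, so small that the tubes lie in $\mathcal O$ and no unintended intersections occur. On $Z_{ij}$, use Lemma B.4 with

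$$\theta=\tfrac34,\quad v_0=\frac{|c_i'(1)|}\delta,\quad v_1=v,\quad h_1=\frac{M+1}r,\quad\epsilon=\min\{\delta,r/2\}.$$

A token of $Q_i$ with label $j$ enters the valley of $c_{ij}$ at a time $t_0\le3\delta<\Delta/2$. By Lemma B.6, it passes each $s\le\ell'$ at time $t_0+s/v+O(1/v)$, with a constant independent of $v$ and $r$. Afterwards it remains within $r$ of the last station.

Fix $v$ sufficiently large. During $[t_{i,m}+\Delta,t_{i,m+1}-\Delta]$, the token is then within $r+\eta$ of $\gamma_j(t_{i,m})$. Consequently,

$$|X_t(\mu,x)-\gamma_j(t)|\le3\eta \tag{B.12}$$

whenever $x\in Q_i$, $\sigma(\mu,x)=j$, and $t\ge\tau$ lies outside the transfer windows of group $i$.

**Step 6 (Assemble the potential and estimate the error).** The funnels and tubes are compact and meet in the pattern of a graph without cycles. The gradients prescribed on two adjacent pieces agree near their intersection. After adjusting additive constants, the local potentials therefore define one smooth function near their union. A partition of unity extends it to $V\in C_c^\infty(\mathbb R^d)$, with the values on the shell prescribed in Step 1.

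Let $\mu\in K$ and $t\ge\tau$. At most one group has a transfer window containing $t$. Let $A_j$ be the set of tokens with label $j$ in the other groups. By (B.3) and Assumption 3.1,

$$\mu(A_j)\ge\alpha_j(\mu)-4\kappa-2\eta\ge\alpha_j(\mu)-6\kappa .$$

For each $j$, couple an amount $\min\{\mu(A_j),\alpha_j(\mu)\}$ of the mass coming from $A_j$ with $\gamma_j(t)$. Couple the remaining mass, which is at most $6J\kappa$, arbitrarily. By (B.12),

$$\mathsf W_p^p\Bigl(S_t^V(\mu),\sum_j\alpha_j(\mu)\delta_{\gamma_j(t)}\Bigr)\le(3\kappa)^p+6J\kappa(2R)^p .$$

This bound is independent of $t$ and $\mu$. Combining it with (B.7) and (B.2) proves the theorem. $\square$

## Appendix C. Proofs of results in Section 4

*Proof of Corollary 4.2.* Theorem 3.3 gives a confining $V$ with $\sup_K\mathsf W_p(S_1^V(\mu),F(\mu))<\varepsilon/3$. Let $B_R$ contain all characteristics. The field $b-\nabla V$ is bounded and Lipschitz on $\mathcal P(B_{R+2})\times B_{R+2}$. The constants below depend only on $b$, $V$ and $R$.

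Propagate an optimal coupling of $\mu,\nu\in\mathcal P(\Omega)$ along characteristics. Grönwall's inequality gives

$$\mathsf W_1\bigl(S_1^V(\mu),S_1^V(\nu)\bigr)\le C\,\mathsf W_1(\mu,\nu).$$

Since $\mathsf W_p^p\le(2R)^{p-1}\mathsf W_1$ on $\mathcal P(B_R)$, there is $r>0$ such that $\mathsf W_1(\mu,\nu)<r$ implies $\mathsf W_p(S_1^V(\mu),S_1^V(\nu))<\varepsilon/3$.

ReLU networks with one hidden layer are uniformly dense in the continuous functions on compact sets (Leshno et al., 1993). Given $\eta\in(0,1)$, choose such a network with $|\phi+\nabla V|\le\eta$ on $B_{R+2}$. For an input $\nu\in\mathcal P(\Omega)$, let $Y_k$ be the token map after $k$ blocks, and put

$$e_k=\sup_{x\in\Omega}|Y_k(x)-X_{k/L}(\nu,x)| .$$

For large $L$, and while $e_k\le1$, one block differs from an Euler step for $b-\nabla V$ by at most $\eta/L+C/L^2$. The exact flow differs from an Euler step by at most $C/L^2$. The two token distributions are within $e_k$ in $\mathsf W_1$, so

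$$e_{k+1}\le(1+C/L)\,e_k+C\bigl(\eta/L+L^{-2}\bigr).$$

For small $\eta$ and large $L$, induction gives $e_k\le C'(\eta+1/L)\le1$ for all $k\le L$. Choose $\eta$ and $L_0$ so that this bound is also less than $\varepsilon/3$ for $L\ge L_0$. Then $\mathsf W_p(\mathsf T_{L,\phi}(\nu),S_1^V(\nu))\le e_L<\varepsilon/3$, and the triangle inequality completes the proof. $\square$
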